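# Checking a Least Squares Model with Fewer Bits than It Has Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that keeps a regression model of distributed streams must repeatedly decide whether the stored coefficients are still close to the true ones. When local tests are inconclusive, existing monitors decide by recomputing the model, which takes at least one bit per coefficient, up to a constant factor.

We determine the cost of the decision itself. Consider $m$ coefficients and a fixed number of nodes, condition number and error tolerance. Outside a discrete set of boundary tolerances, the randomized communication complexity is either $O(\log m)$ or $\Theta(m^{q/(q+1)})$ bits. Here $q$ is the least degree of a polynomial that approximates $\lambda^{-2}$ to within the tolerance. Every exponent $1/2, 2/3, 3/4,\dots$ occurs. The lower bound holds for two nodes with unlimited interaction, and the bounds remain tight for continuous monitoring over sliding windows. Checking the coefficients is therefore polynomially cheaper than recomputing them and, at all but the coarsest tolerances, polynomially more expensive than checking the prediction error.

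### Categories and Subject Descriptors

F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems; C.2.4 [**Computer-Communication Networks**]: Distributed Systems

### General Terms

Algorithms, Theory

### Keywords

Least squares; distributed monitoring; communication complexity; polynomial approximation

## 1. INTRODUCTION

The coefficients of a regression model are often the object of study, and they go stale as the data changes. Gabel, Keren and Schuster [9] separated two tasks that arise when the data is distributed: computing the model, and deciding when it must be computed again. Their algorithm, DILSQ, gives every node a local constraint. While all the constraints hold, the stored model is accurate and the network is silent.

A broken constraint does not mean that the model has moved, since changes at different nodes may cancel. To find out, DILSQ collects an $m\times m$ matrix from every node and solves the regression. On well-conditioned data an iterative solver reduces this to a few vectors of length $m$. Either way, the system relearns the model in order to learn whether it needed to.

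This leaves open the question that motivates monitoring: is deciding whether a model has moved inherently cheaper than computing it, and by how much?

### Our Contribution

We answer this question up to constant factors, for every fixed condition number $\kappa$ and number of nodes. Suppose an alert is required when the coefficients have moved by more than $\epsilon$, and forbidden when they have moved by at most $\epsilon/\gamma$. There are thresholds $\kappa=\gamma_0>\gamma_1>\gamma_2>\cdots$, tending to 1, with the following costs.

| Task | Bits |
|---|---|
| Evaluate the prediction error of the stored model | $O(\log m)$ |
| Check the coefficients, $\gamma>\gamma_0$ | $O(\log m)$ |
| **Check the coefficients, $\gamma_q<\gamma<\gamma_{q-1}$** | $\Theta(m^{q/(q+1)})$ |
| Recompute the coefficients | $\Omega(m)$ |

For example, when $\kappa=2$, every tolerance $1.19\le\gamma<2$ costs $\Theta(\sqrt m)$ bits. The same law governs every positive continuous spectral measure of model error, including excess loss (Theorem 1). Combined with safe zones, it gives an optimal continuous monitor (Theorem 2).

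Our main contribution is the lower bound. Its first case, $q=1$, also gives a tight $\Omega(\sqrt N)$ bound for Raz's vector-in-subspace problem in dimension $N$ with any fixed positive tolerance. The best earlier bound known to us is $\Omega(N^{1/3})$ [13].

## 2. RELATED WORK

The communication needed to *compute* a least squares model has been studied in depth. Vempala, Wang and Woodruff [20] gave upper and lower bounds in the coordinator model. Ghadiri et al. [10] obtained a constant-factor solution with $\tilde O(km+m^2)$ bits for $k$ nodes, which is nearly optimal without conditioning assumptions. Arjevani and Shamir [2] studied the number of rounds. These problems have an output of length $m$, so their lower bounds do not apply to a one-bit verdict.

Geometric monitoring [18] avoids communication through local constraints, and DILSQ [9] applies it to regression coefficients. Other monitors follow the fit of the model [5]. In a statistical setting, Kong and Valiant [14] used polynomial approximation to estimate the quality of the best linear predictor from too few independent samples to learn it. Our inputs are arbitrary, and our resource is communication.

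### 2.1 Sketches and Communication Lower Bounds

Our protocol places independent random projections between the factors of a matrix product. This estimator is adapted from the multi-pass Schatten norm algorithm of Braverman et al. [6]. Our hard instances use the construction of Montanaro and Shao [15], which turns an obstruction to polynomial approximation into a tridiagonal matrix. They applied it to query complexity.

Raz [16] gave an $O(\sqrt N)$ protocol for the vector-in-subspace problem, and Klartag and Regev [13] proved the $\Omega(N^{1/3})$ lower bound. An $\Omega(\sqrt N)$ bound is known for the trace of a product of four unitary matrices [3]. Exponents of the form $1-1/t$ appear in the query complexity of Forrelation and its variants [4, 19]. Those bounds lift to communication, but the lifting gadgets enlarge the matrix dimension polynomially, so they do not give the exponents needed here.

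Two further ideas in our proof have precedents. Reducing a distinguishing problem to a low-degree correlation along a path of distributions follows [17, 4]. Bounding a correlation by a martingale, after adding messages that control the posterior covariance, is due to Girish, Sinha, Tal and Wu [11]; see also [12]. They treat the cases where both players have linear features or both have quadratic features. We prove a version for arbitrary degrees, without logarithmic losses, and find a path of distributions along which it is tight.

## 3. PROBLEM DEFINITION

Observations $(x_i,y_i)\in\mathbb R^m\times\mathbb R$ are divided among $k\ge2$ nodes. Following [9], let $A^j=\sum x_ix_i^T$ and $c^j=\sum x_iy_i$, summed over the observations at node $j$. The global model is $\beta=A^{-1}c$, where $A=\sum_jA^j$ and $c=\sum_jc^j$.

All nodes know a stored model $\beta_0$. Put $r^j=c^j-A^j\beta_0$ and $r=\sum_jr^j$, so that
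$$\beta-\beta_0=A^{-1}r .$$
We assume that, in suitable units,
$$I\preceq A\preceq\kappa I \tag{1}$$
for a known $\kappa>1$. The local matrices may be singular, and the vectors $r^j$ may be much longer than their sum.

Input numbers have $O(\log m)$ bits, and there are polynomially many observations at any time. The nodes exchange messages with a coordinator, and all parties share random bits. The cost is the total number of bits sent. Norms are Euclidean or operator norms. Asymptotic statements are for $m\to\infty$, and their constants may depend on $k$, $\kappa$, the tolerance and the function $f$ below.

### 3.1 Checking a Model

Let $f$ be continuous and positive on $[1,\kappa]$, and let $Q=r^Tf(A)r$. Given $\tau>0$ and $\Gamma>1$, a *$\Gamma$-check* must answer "alert" if $Q>\tau$ and "quiet" if $Q\le\tau/\Gamma$. It must be correct with probability at least $2/3$.

For $f(\lambda)=\lambda^{-2}$ we have $Q=\|\beta-\beta_0\|^2$. With $\tau=\epsilon^2$ and $\Gamma=\gamma^2$, this is the problem of the introduction. For $f(\lambda)=\lambda^{-1}$, $Q$ is the reduction in squared error that refitting would achieve.

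Define
$$E_q=\min_{\deg P\le q}\ \max_{\lambda\in[1,\kappa]}\left|1-\frac{P(\lambda)}{f(\lambda)}\right|,\qquad \Gamma_q=\frac{1+E_q}{1-E_q}. \tag{2}$$

THEOREM 1. *Fix $k\ge2$, $\kappa$, $f$ and $\Gamma>1$.*

*(a) If $\Gamma>\Gamma_q$, there is a $\Gamma$-check that uses $O(m^{q/(q+1)}+\log m)$ bits.*

*(b) If $q\ge1$ and $\Gamma<\Gamma_{q-1}$, every $\Gamma$-check uses $\Omega(m^{q/(q+1)})$ bits, whatever its number of rounds.*

For $f(\lambda)=\lambda^{-2}$, write $\gamma_q=\sqrt{\Gamma_q}$. Appendix C shows that these thresholds decrease strictly. It also shows that for $\kappa\ge4$ and $\gamma=1+\eta\le2$, the exponent is
$$1-\Theta\!\left(\frac1{\sqrt\kappa\,\log(2/\eta)}\right).$$
In particular, no fixed exponent below 1 suffices for all condition numbers.

The other rows of the table are elementary. The prediction error of $\beta_0$ is a sum of $k$ local scalars. Finding $\beta$ to within $\|\beta-\beta_0\|/2$ takes $\Omega(m)$ bits already when $A=I$, $\beta_0=0$ and one node holds $c\in\{\pm1\}^m$. Randomization is essential to our savings, since deciding whether $r^1+r^2=0$ is an equality test.

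### 3.2 Monitoring a Stream

Now let the local data change in discrete time steps, each of which may insert and delete any number of observations. This includes infinite and sliding windows. The stream is independent of the shared random bits, $\beta_0$ is fixed, and Eq. (1) holds after each step. A *monitor* must hold a verdict for $(\epsilon,\gamma)$ that is correct, at each step, with probability at least $2/3$.

The *variation* of the stream is
$$1+\sum_{t\ge2}\sum_j\left(\|A^j_t-A^j_{t-1}\|+\frac{\|r^j_t-r^j_{t-1}\|}{\epsilon}\right).$$

THEOREM 2. *Let $q\ge1$ and $\gamma_q<\gamma<\gamma_{q-1}$. The optimal worst-case expected cost of monitoring streams of variation at most $V$ is $\Theta(Vm^{q/(q+1)})$ bits. The lower bound holds for sliding windows.*

## 4. MONITORING LEAST SQUARES WITH SUBLINEAR MESSAGES

An iterative solver would exchange the vectors $r,Ar,A^2r,\dots$ in full. We compress each of them to $s\ll m$ numbers. The resulting vectors consist mostly of noise, but the noise is spread over all $m$ directions, and a check needs only one inner product.

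### 4.1 Compressed Sums

LEMMA 1. *Suppose node $j$ holds $h^j\in\mathbb R^m$, and all parties know a bound $R\ge\|h\|$, where $h=\sum_jh^j$. For $1\le s\le m$ there is a random vector $\hat h$ with*
$$\mathbb E\hat h=h,\qquad \operatorname{Cov}(\hat h)\preceq\frac{3R^2}{s}I,$$
*which all parties can learn, with failure probability at most $\delta$, using $O(s\log(k/\delta))$ bits per node.*

PROOF. If $R=0$, take $\hat h=0$. Otherwise let $G$ be a shared $m\times s$ matrix of independent random signs. Node $j$ rounds each coordinate of $kG^Th^j/R$ to a neighboring integer, independently and without bias, and obtains $a^j\in\mathbb Z^s$. Put
$$a=\sum_ja^j,\qquad \hat h=\frac{R}{ks}Ga .$$
This estimate is unbiased. Without rounding, its covariance would be
$$\frac1s\left(\|h\|^2I+hh^T-2\operatorname{diag}(h_1^2,\dots,h_m^2)\right)\preceq\frac{2R^2}sI .$$
Rounding adds at most $R^2I/(4ks)$.

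It remains to communicate $a$. Since $\mathbb E\|a\|^2\le2k^2s$, with probability at least $1-\delta/2$ it belongs to the set $\mathcal B$ of integer vectors of squared norm at most $4k^2s/\delta$. A volume bound gives $\log|\mathcal B|=O(s\log(k/\delta))$.

Let $p$ be the least prime exceeding both $2|\mathcal B|/\delta$ and the diameter of $\mathcal B$. Each node sends the image of $a^j$ under a shared random linear map $\mathbb F_p^s\to\mathbb F_p$. The images add up to that of $a$. If $a\in\mathcal B$, another member of $\mathcal B$ has the same image with probability at most $\delta/2$. The coordinator identifies $a$ and broadcasts it. □

We denote this operation by $\mathrm{SUM}(h^j;R)$. Its decoding step is an exhaustive search. In the protocol below, sending the $a^j$ directly avoids the search and costs an extra factor $O(\log m)$.

LEMMA 2. *Let $B_i=\sum_jB_i^j$ satisfy $\|B_i\|\le1$, where node $j$ holds $B_i^j$. Let $R\ge\|r\|$. Using fresh randomness at each step, define*
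$$g_0=\mathrm{SUM}(r^j;R),\qquad g_i=\mathrm{SUM}(B_i^jg_{i-1};\|g_{i-1}\|).$$
*Then $\mathbb Eg_i=B_i\cdots B_1r$ and*
$$\operatorname{Cov}(g_i)\preceq\frac{R^2}{m}\left(\frac{4m}s\right)^{i+1}I .$$

PROOF. Scale so that $R=1$. The mean follows from Lemma 1. If $\operatorname{Cov}(g_{i-1})\preceq t_{i-1}I$, then $\mathbb E\|g_{i-1}\|^2\le1+mt_{i-1}$. By the law of total covariance we may take
$$t_0=\frac3s,\qquad t_i=t_{i-1}+\frac{3(1+mt_{i-1})}s .$$
Hence $1+mt_i=(1+3m/s)^{i+1}\le(4m/s)^{i+1}$. □

### 4.2 The Check

Let $P(\lambda)=\sum_{i=0}^qp_i(\lambda/\kappa)^i$ attain the minimum in Eq. (2). For a small constant $\eta>0$, set
$$s=\left\lceil4\eta^{-2/(q+1)}m^{q/(q+1)}\right\rceil .$$

**Algorithm 1** Coordinator's check.

1. Obtain $R$ with $\|r\|\le R\le2\|r\|$ by adding the nodes' norm sketches [1]. If $R=0$, answer "quiet".
2. Compute $g_0,\dots,g_q$ as in Lemma 2, with $B_i^j=A^j/\kappa$. Put $g=\sum_ip_ig_i$.
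3. Collect $g^Tr^j$ from each node, to within $\eta R^2/k$. Let $\hat Q$ be the sum.
4. Answer "alert" if $\hat Q>(1-E_q-\zeta)\tau$, and "quiet" otherwise.

The constant $\zeta\in(0,1-E_q)$ is chosen so that $(1+E_q+\zeta)/(1-E_q-\zeta)<\Gamma$.

PROOF OF THEOREM 1(a). Steps 1 and 3 use $O(\log m)$ bits, and step 2 uses $O(s)$. Choose the failure probabilities of the norm sketch and the decodings to total at most $1/6$.

By Lemma 2, $g^Tr$ has mean $r^TP(A)r$ and standard deviation at most $\eta R\|r\|\sum_i|p_i|$. Also $Q\ge\|r\|^2\min f$. For sufficiently small $\eta$, Chebyshev's inequality therefore gives $|\hat Q-r^TP(A)r|\le\zeta Q$, except with additional probability $1/6$. Since $|r^TP(A)r-Q|\le E_qQ$, step 4 is correct. □

### 4.3 Convex Safe Zones

Let primes denote values at the last check, and let $\theta>0$ be a small constant. The monitor runs one check at the first time step and then proceeds as follows.

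**Algorithm 2** Update at node $j$.

1. Update $A^j$ and $r^j$.
2. If $\|A^j-A'^j\|+\|r^j-r'^j\|/\epsilon>\theta/k$, request a check.
3. Whenever a check takes place, set $(A'^j,r'^j)\leftarrow(A^j,r^j)$.

The coordinator keeps its verdict between checks.

PROOF OF THEOREM 2, UPPER BOUND. Put $d=A^{-1}r$ and $d'=A'^{-1}r'$. While all nodes are silent,
$$\|d-d'\|=\left\|A^{-1}\big((r-r')-(A-A')d'\big)\right\|\le\theta(\epsilon+\|d'\|).$$
It follows that
$$\|d\|>\epsilon\implies\|d'\|>\epsilon\frac{1-\theta}{1+\theta},\qquad
\|d\|\le\frac\epsilon\gamma\implies\|d'\|\le\epsilon\frac{1/\gamma+\theta}{1-\theta}.$$
For small $\theta$, the ratio of these two thresholds exceeds $\gamma_q$. Run Algorithm 1 with them. A correct verdict then stays correct until the next check.

The check times depend only on the stream, so the verdict at each step is correct with probability at least $2/3$. Between consecutive checks the variation grows by more than $\theta/k$, so there are $O(V)$ checks. □

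### 4.4 Variants

*Identifying the coefficients that moved.* Take $f(\lambda)=1/\lambda$. The mean of $g$ is within $E_q\|\beta-\beta_0\|$ of $\beta-\beta_0$, and each coordinate has standard deviation $O(\eta\|\beta-\beta_0\|)$. Take coordinatewise medians of $O(\log m)$ runs. For any fixed $\zeta>0$, this gives every coefficient to within $(E_q+\zeta)\|\beta-\beta_0\|$ with high probability. For $q\ge1$ it costs $O(m^{q/(q+1)}\log m)$ bits.

*Ill-conditioned data.* In DILSQ the nodes know $A_0^{-1}$ from the last recomputation. Suppose $B=A_0^{-1}(A-A_0)$ satisfies $\|B\|\le\rho<1$, a condition that the nodes can certify locally as in [9]. Then $\beta-\beta_0=(I+B)^{-1}A_0^{-1}r$. Truncating the Neumann series at degree $h$ changes the norm by a factor within $1\pm\rho^{h+1}$. The squared norm of the truncation is a sum of forms with at most $2h$ factors $B$ or $B^T$. Lemma 2 estimates it with $O(m^{2h/(2h+1)})$ bits and a constant number of scalars, whatever the condition number of $A_0$.

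## 5. OPTIMALITY

We place all the data at two nodes, Alice and Bob. Alice also simulates the coordinator and the empty nodes. The proof has three steps: a correlation bound for arbitrary protocols, a hard problem about products of orthogonal matrices, and an encoding of that problem as a regression.

### 5.1 Correlation with a Protocol

Say that a mean-zero random vector $T$ has *order $\ell$ and scale $\alpha$* if
$$\big(\mathbb E|\langle T,a\rangle|^p\big)^{1/p}\le\alpha\,p^{\ell/2}\|a\|\qquad\text{for all vectors }a\text{ and all }p\ge2 .$$
Matrices and tensors are treated here as vectors of their entries.

LEMMA 3. *A standard Gaussian vector has order 1 and scale 1. A Haar-distributed matrix in $O(d)$ has order 1 and scale $\sqrt{3/d}$. Under tensor products of independent vectors, orders add and scales multiply.*

LEMMA 4. *Let Alice and Bob have independent inputs. Let $T$ and $T'$ be vectors in the same space, determined by their respective inputs, with integer orders $\ell,\ell'\ge1$ and scales $\alpha,\alpha'$. If $F\in\{0,1\}$ is determined by the transcript of a $b$-bit protocol, then*
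$$\big|\mathbb E[F\langle T,T'\rangle]\big|\le C_{\ell,\ell'}\,\alpha\alpha'\,b^{(\ell+\ell'-1)/2}.$$

Both lemmas are proved in Appendix A. Bounding each transcript separately would give only $b^{(\ell+\ell')/2}$. The saving of $\sqrt b$ is what makes our exponents tight.

### 5.2 A Chain of Orthogonal Matrices

Let $U_1,\dots,U_q$ be Haar-distributed in $O(N)$, let $u$ be uniform on the sphere of radius $\sqrt N$, and let $\xi$ be a standard Gaussian vector, all independent. For $0<\sigma\le1$, put
$$H=U_q\cdots U_1,\qquad v=\pm Hu+\sigma\xi . \tag{3}$$
The objects $u,U_1,\dots,U_q,v$ are dealt alternately to Alice and Bob, who must determine the sign.

LEMMA 5. *The acceptance probabilities of a $b$-bit protocol under the two signs differ by at most*
$$\frac{C_q}{\sigma}\left(\frac{b^{q+1}}{N^q}\right)^{1/2}.$$

PROOF. We may fix the protocol's random bits. Let $F(u,U,v)$ be its output, where $U=(U_1,\dots,U_q)$. We rotate one sign continuously into the other.

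Draw $u'$ uniformly from the sphere of radius $\sqrt N$ in $u^\perp$. For $\theta\in[0,\pi]$, put
$$w_0=u\cos\theta+u'\sin\theta,\qquad z=-u\sin\theta+u'\cos\theta,$$
$$\phi(\theta)=\mathbb E\,F(u,U,Hw_0+\sigma\xi).$$
The two acceptance probabilities are $\phi(0)$ and $\phi(\pi)$. Since $dw_0/d\theta=z$, differentiating the Gaussian density gives
$$\phi'(\theta)=\frac1\sigma\,\mathbb E\big[F(u,U,Hw_0+\sigma\xi)\;\xi^THz\big]. \tag{4}$$

Fix $\theta$. The pair $(w_0,z)$ is a uniformly random orthogonal pair of vectors of length $\sqrt N$, independent of $U$ and $\xi$. Condition on the whole path $w_0,\dots,w_q$, where $w_i=U_iw_{i-1}$. The remaining randomness consists of the following mutually independent objects:

- the vector $z$, uniform on the sphere of radius $\sqrt N$ in $w_0^\perp$;
- the restrictions $\bar U_i:w_{i-1}^\perp\to w_i^\perp$ of the $U_i$, each a Haar-distributed isometry;
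- the Gaussian vector $\xi$.

Given the path, $u=w_0\cos\theta-z\sin\theta$ is a function of $z$, each $U_i$ is a function of $\bar U_i$, and $v=w_q+\sigma\xi$ is a function of $\xi$. So we may regard the protocol as acting on $z,\bar U_1,\dots,\bar U_q,\xi$, dealt alternately. The two players now have *independent* inputs.

Choose orthonormal bases of the spaces $w_i^\perp$, and let $\bar\xi$ be the projection of $\xi$ onto $w_q^\perp$. Then
$$\xi^THz=\sum_{i_0,\dots,i_q}\bar\xi_{i_q}(\bar U_q)_{i_qi_{q-1}}\cdots(\bar U_1)_{i_1i_0}z_{i_0}.$$
Every index appears in exactly one factor of each player. The sum is therefore $\langle T,T'\rangle$, where $T$ and $T'$ are the tensor products of Alice's and Bob's factors.

The vector $z$ is distributed as $\sqrt N$ times a column of a Haar matrix in $O(N-1)$. By Lemma 3, the orders of $T$ and $T'$ add up to $q+2$, and the product of their scales is
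$$\sqrt N\left(\frac3{N-1}\right)^{(q+1)/2}=O(N^{-q/2}).$$
For every path, Lemma 4 bounds the conditional expectation in Eq. (4) by $O(b^{(q+1)/2}N^{-q/2})$. Average over the path and integrate over $\theta$. □

In the vector-in-subspace problem [16], Alice has a unit vector and Bob has a subspace of half the dimension. The vector is within distance $\sigma$ of the subspace or of its orthogonal complement, and they must decide which.

COROLLARY 1. *For fixed $0<\sigma<1/\sqrt2$, the vector-in-subspace problem in dimension $2N$ requires $\Omega(\sqrt N)$ bits.*

PROOF. Take $q=1$, so that Alice holds $(u,v)$. Bob's subspace is the graph of $U_1$, whose orthogonal complement is the graph of $-U_1$. With probability $1-o(1)$, the normalization of $(u,v)$ is within $\sigma$ of the graph selected by the sign. Apply Lemma 5. □

The $\Omega(N^{1/3})$ bound of [13] also covers $\sigma=0$, which Corollary 1 does not.

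### 5.3 From Chains to Regression

LEMMA 6. *If $q\ge1$ and $\Gamma_{q-1}>1$, there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,q$ and with spectrum in $[1,\kappa]$, such that the larger of*
$$Q_\pm=(e_0\pm e_q)^Tf(J)(e_0\pm e_q)$$
*is $\Gamma_{q-1}$ times the smaller.*

The proof is in Appendix B.

PROOF OF THEOREM 1(b). Take $J$ from Lemma 6 and move it slightly toward $\frac{1+\kappa}2I$. Its spectrum then lies in the open interval $(1,\kappa)$, and by continuity the ratio of $Q_\pm$ still exceeds $\Gamma$. Fix $\sigma>0$ so small that the ratio of the numbers $Q_\pm+\sigma^2f(J)_{qq}$ also exceeds $\Gamma$. Cholesky factorization in reverse order gives $J-I=L^TL$ with $L$ lower bidiagonal.

Let $N=\lfloor m/(q+1)\rfloor$. Divide the features into blocks $0,\dots,q$ of size $N$, with at most $q$ left over. Set $\beta_0=0$. From an instance of Eq. (3), the players create the following observations without communicating.

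1. Alice takes the $m$ rows of the identity, and $N$ rows containing $L_{00}I$ in block 0. Their responses are zero.
2. The holder of $U_i$ takes $N$ rows containing $L_{i,i-1}U_i$ in block $i-1$ and $L_{ii}I$ in block $i$. Their responses are zero.
3. The holder of $u$ takes one row containing $u/(m\sqrt N)$ in block 0. The holder of $v$ takes one row containing $v/(m\sqrt N)$ in block $q$. Both responses are $m\rho$, with $\rho$ chosen below.

All other entries are zero. If $\|v\|^2>4N$, which has probability $o(1)$, its holder uses $0$ in place of $v$.

Put $H_0=I$, $H_i=U_i\cdots U_1$ and $D=\operatorname{diag}(H_0,\dots,H_q)$. The first two groups of rows have Gram matrix
$$D(J\otimes I)D^T,$$
extended by the identity on the leftover features. The third group changes this matrix by $O(m^{-2})$ in norm, and gives
$$r=\frac{\rho}{\sqrt N}(u,0,\dots,0,v).$$

Rounding the entries to a sufficiently fine $O(\log m)$-bit grid changes $A$ by $o(1)$ and $r$ by $o(\rho)$. The identity rows are exact, and $\|J\|<\kappa$, so Eq. (1) holds for large $m$. These perturbations change $f(A)$ by $o(1)$, as one sees by approximating $f$ uniformly by a polynomial. Thus, with probability $1-o(1)$,
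$$\frac Q{\rho^2}=f(J)_{00}+\frac{\|v\|^2}Nf(J)_{qq}+\frac{2v^THu}Nf(J)_{0q}+o(1)=Q_\pm+\sigma^2f(J)_{qq}+o(1).$$

Choose $\rho=\Theta(\sqrt\tau)$ so that one sign gives $Q>\tau$ and the other gives $Q<\tau/\Gamma$. A $\Gamma$-check then distinguishes the signs with advantage $1/3-o(1)$. By Lemma 5 it uses $\Omega(N^{q/(q+1)})=\Omega(m^{q/(q+1)})$ bits. □

### 5.4 Sliding Windows

PROOF OF THEOREM 2, LOWER BOUND. Use windows of $2m+2$ observations. At each step, replace the contents of the two windows by an independent instance from Section 5.3, padded with zero rows. Always use the sign that gives the smaller $Q$. Since $\|A^j\|\le\kappa$ and $\|r^j\|=O(\epsilon)$, each step adds $O(1)$ to the variation. We can therefore afford $\Omega(V)$ steps.

Let $b_t$ be the monitor's expected cost at step $t$. Given an instance of either sign, Alice and Bob simulate the first $t-1$ steps from shared randomness, at no cost. They then supply their own instance as step $t$. If the monitor exceeds $20b_t$ bits in that step, they stop and answer "alert". Otherwise they return its verdict.

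This protocol uses $O(b_t+1)$ bits. Under the quiet sign it alerts with probability at most $1/3+1/20+o(1)$. Under the other sign it alerts with probability at least $2/3-o(1)$. Lemma 5 gives $b_t=\Omega(m^{q/(q+1)})$. Sum over $t$. □

At each step of these streams, the stored model is accurate with probability $1-o(1)$. The monitor pays the stated cost just to confirm this.

## 6. CONCLUSIONS

On well-conditioned data, a least squares model can be monitored with messages polynomially shorter than the model itself. The optimal exponent is determined by a degree of polynomial approximation, and no amount of interaction improves it.

Our bounds are tight in the dimension and in the variation of the stream, with the other parameters fixed. We have not determined the optimal dependence on the number of nodes, or the cost exactly at the thresholds $\gamma_q$. The results are asymptotic, and finding the dimension at which the check pays off in practice requires experiments.

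## APPENDIX

## A. THE CORRELATION BOUND

For a scalar random variable, $\|\cdot\|_{L^p}$ denotes its $p$-th moment norm.

PROOF OF LEMMA 3. The Gaussian case is the standard bound $\|g\|_{L^p}\le\sqrt p$.

Let $G=UP$ be the polar decomposition of a $d\times d$ standard Gaussian matrix. Then $U$ is Haar-distributed and independent of $P$. By symmetry $\mathbb EP=\nu I$ for a scalar $\nu$, so $\mathbb E[G\mid U]=\nu U$. Since $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4=d^2(2d+1)$, Hölder's inequality gives
$$\nu d=\mathbb E\operatorname{tr}P\ge\frac{(\mathbb E\operatorname{tr}P^2)^{3/2}}{(\mathbb E\operatorname{tr}P^4)^{1/2}}\ge\frac{d^{3/2}}{\sqrt3}.$$
By Jensen's inequality, $U$ has scale $1/\nu\le\sqrt{3/d}$.

Finally, let $T$ and $T'$ be independent, and write a test tensor as $a=\sum_ie_i\otimes a_i$. Conditioning on $T'$ and using the triangle inequality in $L^{p/2}$ gives
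$$\|\langle T\otimes T',a\rangle\|_{L^p}\le\alpha p^{\ell/2}\Big\|\sum_i\langle T',a_i\rangle^2\Big\|_{L^{p/2}}^{1/2}\le\alpha\alpha'p^{(\ell+\ell')/2}\|a\| .\qquad\square$$

PROOF OF LEMMA 4. Scale so that $\alpha=\alpha'=1/e$. We may assume that the protocol is deterministic and sends exactly $b\ge1$ bits. Constants depend only on $\ell$ and $\ell'$.

*Step 1: a potential.* For a set $S$ of Alice's inputs with positive probability, define
$$\iota(S)=2+\ln\frac1{\Pr(S)},\qquad\mu(S)=\mathbb E[T\mid S].$$
Hölder's inequality with $p=\iota(S)$ gives
$$\|\mu(S)\|\le\Pr(S)^{-1/p}\alpha p^{\ell/2}\le\iota(S)^{\ell/2}. \tag{5}$$
Hence the potential
$$\Psi(S)=\iota(S)^\ell\|\mu(S)\|^2-2\iota(S)^{2\ell}$$
satisfies $\Psi(S)\le-\iota(S)^{2\ell}<0$.

Call a countable partition of $S$ *light* if its conditional probabilities $\pi_i$ satisfy $\sum_i\pi_i^{2/3}\le20$. Every partition into two parts is light. Let $S^+$ be the random part of a light partition, and put $\Delta=\iota(S^+)-\iota(S)\ge0$. Then $\mathbb Ee^{\Delta/3}\le20$, so
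$$\mathbb E\,\iota(S^+)^{2\ell}-\iota(S)^{2\ell}\le\iota(S)^{2\ell-1}\,\mathbb E(1+\Delta)^{2\ell}\le C_1\iota(S)^{2\ell-1}.$$
Since $\iota(S^+)\ge\iota(S)$ and $\mathbb E\mu(S^+)=\mu(S)$, it follows that
$$\mathbb E\Psi(S^+)\ge\Psi(S)+\iota(S)^\ell\,\mathbb E\|\mu(S^+)-\mu(S)\|^2-2C_1\iota(S)^{2\ell-1}. \tag{6}$$

*Step 2: controlling the covariance.* Let $\Lambda=\frac43(2C_1+1)$. Call $S$ *settled* if
$$\operatorname{Cov}(T\mid S)\preceq\Lambda\,\iota(S)^{\ell-1}I .$$
The whole input space is settled, by the moment assumption with $p=2$. We claim that every $S$ has a countable partition into settled sets, up to a null set, whose average potential is at least $\Psi(S)$.

Suppose $S$ is not settled. Choose a unit vector $a$ such that $\langle T,a\rangle$ has conditional variance $s^2>\Lambda\iota(S)^{\ell-1}$. Partition $S$ according to the integer nearest to $\langle T-\mu(S),a\rangle/s$.

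By Chebyshev's inequality, the integer $i\ne0$ has probability at most $4/i^2$. The partition is light, since $1+2\sum_{i\ge1}(4/i^2)^{2/3}<20$. Within each part, $\langle T,a\rangle$ lies in an interval of length $s$ and so has variance at most $s^2/4$. Therefore $\mathbb E\|\mu(S^+)-\mu(S)\|^2\ge3s^2/4$. By Eq. (6), the split raises the average potential by at least 1.

Repeat this in stages, splitting every unsettled part at each stage. The potential is negative, so the probabilities of being unsettled at successive stages have a finite sum. Almost every input therefore reaches a settled part. Fatou's lemma, applied to $-\Psi$, proves the claim.

Make the same definitions for Bob, marked with primes.

*Step 3: refining the protocol.* Each bit splits the speaker's current set of possible inputs. After the bit, let the speaker also announce the part containing their input in the settled partition of the new set. The original protocol ignores these announcements.

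Let $\Pi_t$ be the refined transcript after $t$ such steps. It specifies a rectangle $S_t\times S_t'$ with both sides settled. Given $\Pi_t$, the inputs are independent. Write $\iota_t=\iota(S_t)$ and $\mu_t=\mu(S_t)$, and likewise for Bob.

Put $Y_t=-\mathbb E\Psi(S_t)$, so that $Y_t\ge\mathbb E\iota_t^{2\ell}$. Eq. (6), Step 2 and Jensen's inequality give
$$Y_{t+1}\le Y_t+2C_1Y_t^{1-1/(2\ell)}.$$
By concavity, $Y_t^{1/(2\ell)}$ grows by at most $C_1/\ell$ per step. The same argument applies to Bob, so
$$\mathbb E\iota_b^{2\ell}=O(b^{2\ell}),\qquad\mathbb E(\iota'_b)^{2\ell'}=O(b^{2\ell'}). \tag{7}$$

*Step 4: comparing two martingales.* The process
$$M_t=\langle\mu_t,\mu_t'\rangle=\mathbb E[\langle T,T'\rangle\mid\Pi_t]$$
is a martingale with $M_0=0$. Put $\delta_t=\mu_t-\mu_{t-1}$ and $\delta'_t=\mu'_t-\mu'_{t-1}$. At each step at most one of these is nonzero. Hence $\mathbb EM_b^2=\Sigma+\Sigma'$, where
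$$\Sigma=\sum_t\mathbb E\langle\delta_t,\mu'_{t-1}\rangle^2,\qquad\Sigma'=\sum_t\mathbb E\langle\mu_{t-1},\delta'_t\rangle^2 .$$

Given $\Pi_{t-1}$, the vector $\delta_t'$ has mean zero and is independent of Alice's input. So $\langle T,\mu_t'\rangle$ is a martingale for the filtration generated by Alice's input and $\Pi_t$, and
$$\mathbb E\langle T,\mu'_b\rangle^2=\sum_t\mathbb E\langle T,\delta_t'\rangle^2=\Sigma'+\sum_t\mathbb E\left[\delta_t'^{\,T}\operatorname{Cov}(T\mid S_{t-1})\,\delta_t'\right].$$
The left side is at least $\mathbb EM_b^2$, because $M_b=\mathbb E[\langle T,\mu_b'\rangle\mid\Pi_b]$. Cancel $\Sigma'$. The sets are settled and $\iota_t$ is nondecreasing, so
$$\Sigma\le\Lambda\,\mathbb E\Big[\iota_b^{\ell-1}\sum_t\|\delta'_t\|^2\Big].$$

Burkholder's inequality for martingales in Hilbert space [7] states that $\mathbb E(\sum_t\|\delta'_t\|^2)^2\le3^4\,\mathbb E\|\mu'_b\|^4$. By Eqs. (5) and (7), this is $O(b^{2\ell'})$. Cauchy–Schwarz and Eq. (7) now give $\Sigma=O(b^{\ell+\ell'-1})$. The same bound holds for $\Sigma'$ by symmetry.

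Finally, $F$ is determined by $\Pi_b$, so
$$|\mathbb E[F\langle T,T'\rangle]|=|\mathbb E[FM_b]|\le(\Sigma+\Sigma')^{1/2}=O(b^{(\ell+\ell'-1)/2}).\qquad\square$$

## B. THE TRIDIAGONAL MATRIX

We use the alternation theorem [8]: if $P$ attains $E_n>0$ in Eq. (2), then $1-P/f$ takes the values $\pm E_n$ with alternating signs at $n+2$ points. The argument below is a relative-error version of the construction in [15].

PROOF OF LEMMA 6. Let $P$ attain $E=E_{q-1}>0$, with alternation points $\lambda_0<\dots<\lambda_q$. Choose weights $\pi_i$ that sum to 1 and are proportional to $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. A divided difference of order $q$ vanishes on polynomials of lower degree, so
$$\sum_i(-1)^i\pi_i\lambda_i^n=0\qquad(0\le n<q). \tag{8}$$

Let $Z=\operatorname{diag}(\lambda_i)$, $a=(\sqrt{\pi_i})_i$ and $a'=((-1)^i\sqrt{\pi_i})_i$. Orthonormalize $a,Za,\dots,Z^qa$ to obtain a basis $e_0=a,e_1,\dots,e_q$. The matrix $J$ of $Z$ in this basis is symmetric and tridiagonal. By Eq. (8), the unit vector $a'$ is orthogonal to $e_0,\dots,e_{q-1}$, so we may take $e_q=a'$. Then
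$$Q_+=4\sum_{i\text{ even}}\pi_if(\lambda_i),\qquad Q_-=4\sum_{i\text{ odd}}\pi_if(\lambda_i).$$

Eq. (8) also shows that the sums of $\pi_iP(\lambda_i)$ over even and over odd $i$ are equal. On one parity $P=(1+E)f$, and on the other $P=(1-E)f$. The ratio of the larger of $Q_\pm$ to the smaller is therefore $(1+E)/(1-E)$. □

## C. THRESHOLDS AND CONDITION NUMBER

Put $\omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For $f(\lambda)=1/\lambda$, the extremal property of Chebyshev polynomials [8] gives $E_q=1/\cosh((q+1)\omega)$. The thresholds for excess loss are thus
$$\Gamma_q=\coth^2\frac{(q+1)\omega}2 .$$

Multiplying an approximation of $\lambda^{-2}$ by $\lambda$ gives one of $\lambda^{-1}$. Squaring an approximation of $\lambda^{-1}$ gives one of $\lambda^{-2}$. Hence the thresholds for coefficient error satisfy
$$\coth\frac{(q+2)\omega}2\ \le\ \gamma_q\ \le\ \coth^2\frac{(\lfloor q/2\rfloor+1)\omega}2 .$$
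In particular $\gamma_q\to1$. For $\kappa\ge4$ and $0<\eta\le1$, the least $q$ with $\gamma_q<1+\eta$ is $\Theta(\sqrt\kappa\log(2/\eta))$.

The sequence $\gamma_q$ is strictly decreasing. Otherwise an optimal $P$ of degree at most $q$ would also be optimal for degree $q+1$. Then $1-\lambda^2P(\lambda)$ would alternate at $q+3$ points and have $q+2$ positive roots. It has at most $q+2$ nonzero terms, which contradicts Descartes' rule of signs.

Finally, $\gamma_0=\kappa$. For $q=1$, alternation shows that $\lambda^2P(\lambda)$ is proportional to $\lambda^2(a-\lambda)$ and has equal values at $1$ and $\kappa$. This gives $a=(\kappa^2+\kappa+1)/(\kappa+1)$ and
$$\gamma_1^2=\frac{4(\kappa^2+\kappa+1)^3}{27\kappa^2(\kappa+1)^2}.$$
At $\kappa=2$ we obtain $\gamma_1\approx1.188$, the value used in the introduction.
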